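# What Survives by Design: An Implementation Theory for Recursive Curation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a generative model is retrained on the outputs that people choose to keep, the curation procedure acts as a voting rule whose outcome is the limiting model. Earlier work computes this limit for particular procedures. We characterize all aggregation rules that such a loop can reach stably and independently of initialization. The setting has a finite content space and any number of curators with noisy, possibly intransitive preferences. A rule is reachable if and only if it depends continuously on preferences over the available outputs alone and is unchanged when discarded outputs are removed. It is reachable exponentially fast if and only if it also satisfies an expansion axiom and its positive probabilities are bounded below. Every rule of the second kind is attained exactly from pairwise comparisons, with a pool size independent of the size of the content space. In the Owner–Public game of Falahati et al., pools of three outputs deliver full coverage, symmetric influence, independence of initialization and strategyproofness together. Pools of two cannot.

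## 1 Introduction

Preference-based training is increasingly circular. A model proposes outputs, people compare them, and the preferred outputs become training data for its successor. When all comparisons follow one Bradley–Terry (BT) reward, this cycle concentrates the model on the maximizers of that reward (Ferbach et al. 2024).

Falahati et al. (2025) recast the cycle as social choice between a model Owner and the Public. For their two-stage protocol, they argue that coverage of both parties' favorite content, symmetric influence and independence of initialization are incompatible. They close by calling for a normative theory of how curation should be designed. Such a theory must separate the limitations of one protocol from those of recursive training itself.

We therefore ask: *which ways of aggregating preferences can be the long-run outcome of some retraining loop, and how quickly can they be reached?*

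The answer divides aggregation rules into three regimes. Some, such as the Borda rule implicit in reward modeling, are the limit of no loop. Others, such as max-min fairness, can be reached, but in general only slowly. The rest can be reached exponentially fast. On suitable domains these include Nash bargaining, maximal lotteries and random dictatorship. The boundaries between the regimes are two classical consistency axioms of choice theory.

We contribute (i) necessary and sufficient conditions for a rule to be reachable, and to be reachable exponentially fast; (ii) one mechanism that attains every rule of the latter kind and tolerates training error, with lower bounds on pool size and time; and (iii) a resolution of the Owner–Public trilemma with the smallest possible pool.

## 2 Related Work

Work on curated self-consumption fixes an update and studies its limit. Ferbach et al. (2024) treat one reward. Zhao, Fu and Pham (2025) add heterogeneous noise and reference data, and Wei et al. (2026) let preferences evolve. The closest positive result is due to Falahati et al. (2026). They show that randomizing over rewards preserves diversity, and they obtain a Nash bargaining limit for large pools and well-separated reward basins. The infinite-pool form of that update is the iteration of Cover (1984). Sarker et al. (2026) list the Owner–Public trilemma among the basic constraints on alignment, while noting that it concerns one process. To our knowledge, the set of attainable limits has not been characterized before.

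Sampling dynamics are known for particular voting rules, notably maximal lotteries (Laslier and Laslier 2017; Brandl and Brandt 2024). Laslier and Laslier, and Grilli et al. (2017), observed that comparing three alternatives can stabilize a process that cycles with two. Our question is modeled on implementation theory (Maskin 1999), with dynamic stability in place of equilibrium. Our contraction and expansion axioms are lottery versions of the conditions $\hat\alpha$ (the strong superset property) and $\hat\gamma$ of Brandt and Harrenstein (2011), whose theory is static.

The proofs borrow three ideas. The growth argument in Theorem 3 adapts the reweighting algorithm of Clarkson (1995), as analyzed for violator spaces by Gärtner et al. (2008) and Brise and Gärtner (2011). That algorithm scans all constraints and then halts, whereas a curation mechanism sees only its pool and must converge to an exact lottery. We remove comparison noise by the Bernoulli factory recursion of Keane and O'Brien (1994); see Paes Leme and Schneider (2023) for many coins. Relative entropy as a Lyapunov function, and the realization of replicator dynamics by imitation, come from evolutionary game theory (Hofbauer and Sigmund 1998).

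## 3 Problem Definition

### 3.1 Model Components

- **Content.** $\mathcal X$ is a finite set of $m\ge2$ outputs. A *menu* is a nonempty set $A\subseteq\mathcal X$. We write $\Delta(A)$ for the distributions supported within $A$, and $\Delta^\circ(A)$ for those with support exactly $A$. The norm $\|\cdot\|$ is the $\ell_1$ norm.
- **Curators.** Curator $i\in\{1,\dots,n\}$ prefers $x$ to $y$ with probability $\rho_i(x,y)=1-\rho_i(y,x)$. The array $\rho$ is a *profile*, and $\rho_A$ is its restriction to pairs in $A$. In a BT profile, $\rho_i(x,y)=e^{r_i(x)}/(e^{r_i(x)}+e^{r_i(y)})$.
- **Domain.** The designer knows only that $\rho$ lies in a set $\mathcal D$. Put $\mathcal D_A=\{\rho_A:\rho\in\mathcal D\}$.
- **Rule.** A *rule* $F$ specifies a target $F^\rho(A)\in\Delta(A)$ for each profile and menu. Its *survivors* are $\sigma^\rho(A)=\operatorname{supp}F^\rho(A)$. Its *width* $d$ is the largest number of survivors. Its *margin* $\theta$ is the infimum of their probabilities over all profiles and menus.

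We omit $\rho$ when it is fixed.

**Definition 1.** A *retraining loop* is a family of updates $p_{t+1}=T^\rho(p_t)$ on $\Delta(\mathcal X)$ of the form
$$T^\rho(p)(x)=p(x)\,H^\rho_x(p),\qquad H^\rho_x\ge0.$$
For each menu $A\ni x$, the weight $H_x^\rho(p)$ on $\Delta(A)$ must be a continuous function of $(\rho_A,p)$.

A loop thus reweights what the model can produce, using preferences about that content only. The definition covers the Owner–Public protocol, finite and infinite BT pools, and on-policy multiplicative-weights updates.

**Definition 2.** A *$K$-pool mechanism* draws $x_1,\dots,x_K$ independently from $p$, asks curators to compare members of this pool, and keeps one member. It may be adaptive and randomized, and it must halt almost surely for every $\rho\in\mathcal D$. The law of the kept output is $T^\rho(p)$.

Every $K$-pool mechanism is a loop with $H_x\le K$ (Appendix A.1).

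### 3.2 Implementation Regimes

**Definition 3.** A loop *implements* $F$ if the following hold for every $\rho\in\mathcal D$ and every menu $A$.

- **Convergence:** $p_t\to F(A)$ from every $p_0\in\Delta^\circ(A)$.
- **Stability:** for every $\varepsilon>0$, all orbits in $\Delta(A)$ that start sufficiently near $F(A)$ remain within $\varepsilon$ of it.

The implementation is *exponential* if each orbit from $\Delta^\circ(A)$ satisfies $\|p_t-F(A)\|\le Ce^{-ct}$ for some $C,c>0$, which may depend on the orbit.

The initial model determines the menu and has no other influence on the limit. The loop is not told the menu.

**Definition 4.** We consider four axioms for a rule.

- **(L) Locality:** $F^\rho(A)$ is a continuous function of $\rho_A$.
- **(C) Contraction:** if $\sigma(A)\subseteq S\subseteq A$, then $F(S)=F(A)$.
- **(E) Expansion:** if $F(A)=F(A')$, then $F(A\cup A')=F(A)$.
- **(M) Margin:** $\theta>0$.

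When $\mathcal D$ is finite, as for bounded rewards of finite precision, continuity and (M) are automatic.

### 3.3 Assumptions

1. The content space is finite. This covers text of bounded length.
2. Preferences are fixed, and answers to different queries are independent.
3. Training reproduces the curated distribution exactly. Theorem 3 relaxes this assumption.

## 4 Theoretical Results

All proofs appear in Appendix A.

### 4.1 Stable Limits: The Contraction Criterion

**Theorem 1.** *Let $\mathcal D$ be compact. A rule is implemented by some retraining loop if and only if it satisfies (L) and (C). If it also satisfies (M), it is implemented by a finite-pool mechanism.*

Necessity has a simple cause. A converging model forgets the outputs it discards, so its limit cannot depend on their having been available. The theorem shows that, for a local rule, this is the only obstruction. No welfare function, convexity or transitivity is required.

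### 4.2 Fast Limits: The Expansion Criterion

**Theorem 2.** *Let $\mathcal D$ be compact. The following are equivalent:*

1. *Some retraining loop implements $F$ exponentially.*
2. *$F$ satisfies (L), (C), (E) and (M).*
3. *Some finite-pool mechanism implements $F$ exponentially.*

Expansion ensures that an incorrect outcome can be overturned by a single missing output. Without it, several rare outputs may have to meet in one pool before any of them is favored. The equivalence of 1 and 3 says that infinite pools and exact knowledge of the comparison probabilities add nothing to the set of rules that can be reached quickly.

### 4.3 Bounded Pools: A Universal Mechanism

Applying $F$ directly to each pool raises two difficulties. A pool sometimes misses a survivor, which biases the limit. An output that will be needed later can also be suppressed too quickly. The following mechanism addresses both.

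> **Corrected Pool Mechanism.** Set
> $$\eta=\frac1{4d},\qquad \gamma=\frac{\theta}{24d},\qquad K=1+\Big\lceil\frac3\gamma\ln\frac1\gamma\Big\rceil .$$
> Define $G(S)$ by induction on $|S|$. If $\sigma(S)\ne S$, let $G(S)=G(\sigma(S))$. Otherwise, let $R$ be the set of outputs seen in $K$ independent draws from $F(S)$, and let
> $$G(S)=\frac{F(S)-\mathbb E\big[G(R)\mathbf 1\{R\ne S\}\big]}{\Pr(R=S)}.\tag{1}$$
> Given a pool of $K$ samples, with set of members $S$:
>
> 1. With probability $1-\eta$, keep a uniformly random sample.
> 2. With probability $\eta$, keep an output drawn from $G(S)$.

**Theorem 3.** *Let $F$ satisfy (L), (C), (E) and (M) on any domain. The mechanism above can be run exactly from pairwise comparisons, and it implements $F$ exponentially.*

*More generally, let $0\le\xi\le1/(4d)$ and $p_0\in\Delta^\circ(A)$. Let $p_t\in\Delta(A)$ be any sequence with*
$$p_{t+1}(b)\ge(1-\xi)\,T(p_t)(b)\qquad\text{for all }b\in\sigma(A).\tag{2}$$
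*Then*
$$\|p_t-F(A)\|\le2e^{-(t-t_0)/(8d)}+16d\xi,\qquad t_0=1+\sum_{b\in\sigma(A)}\log_2\frac1{p_0(b)}.\tag{3}$$
*If each $p_{t+1}$ is the empirical distribution of $N$ independent draws from $T(p_t)$, then (3) holds up to time $t$ with probability at least $1-dt\,e^{-3\xi^2\nu N/8}$. Here $\nu=\min\{\gamma,\ \min_{b\in\sigma(A)}p_0(b)^2\}$.*

The pool size is $O\big(\frac d\theta\log\frac{2d}\theta\big)$. The content space enters the time bound only through the initial masses of the survivors. Condition (2) permits a fraction $\xi$ of the training data to be chosen adversarially from $A$.

**Remark 1.** If $F$ satisfies the four axioms, so does $(1-\lambda)F(A)+\lambda\operatorname{Unif}(\sigma(A))$ for $0<\lambda\le1$. This rule has the same survivors and margin at least $\lambda/d$. Hence pools of size $O\big(\frac{d^2}\lambda\log\frac{2d}\lambda\big)$ give exactly the intended survivors, with a limit within $2\lambda$ of $F(A)$, however small $\theta$ is.

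### 4.4 Lower Bounds: The Price of Diversity

**Theorem 4.** *For each $d\ge2$, each of the following holds for some rule of width $d$ and margin $1/d$ that satisfies the four axioms on a finite BT domain.*

1. *No mechanism with $K\le d$ implements the rule exponentially.*
2. *Every $K$-pool mechanism that implements the rule needs at least $(d-1-o(1))\log_K(1/\mu)$ generations to settle within $1/d$ of its limit, from some initial distribution with all masses at least $\mu$. Here $\mu\to0$.*

The pool must therefore grow with the number of outputs to be preserved. The delay $t_0$ in (3) is optimal in the worst case up to a factor $\log_2K$.

## 5 Consequences for Social Choice

### 5.1 Fairness and Incentives in the Owner–Public Game

Let $\mathcal D$ consist of all BT profiles for an Owner and a Public whose rewards have no ties. Let $a$ and $b$ be their favorite outputs in $A$, and set
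$$F^{\rm fair}(A)=\tfrac12\delta_a+\tfrac12\delta_b .$$

**Theorem 5.** *A 3-pool mechanism implements $F^{\rm fair}$ exponentially. On any domain, a rule implemented by a 2-pool mechanism selects only point masses.*

The limit $F^{\rm fair}$ covers both favorites, is symmetric in the curators, and is the same for all initial distributions with full support. A curator who answers according to a different tie-free reward moves only its own half of the mass, so truthful answers are weakly dominant. The trilemma of Falahati et al. (2025) therefore does not extend from their protocol to all mechanisms built on BT comparisons.

### 5.2 Collapse and Dictatorship

The characterization also yields an impossibility result that holds for every loop.

**Corollary 6.** *Let $m\ge3$, and let $\mathcal D$ consist of the BT profiles with tie-free integer rewards in $[0,3m]$. Suppose an implementable rule depends only on the curators' rankings and selects $x$ from $\{x,y\}$ whenever everyone ranks $x$ higher. If the rule always selects a point mass, then one fixed curator always obtains its favorite output.*

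Among these rules, sharing influence requires preserving diversity.

## 6 Worked Examples

**Nash bargaining is fast.** Let $F(A)$ maximize $\sum_iq_i\log\mathbb E_p[e^{r_i}]$ over $\Delta(A)$, with positive weights summing to one. Take a finite BT domain on which maximizers are unique. Adding a constant to $r_i$ does not change the maximizer, so (L) holds. A distribution $\pi\in\Delta(A)$ is optimal exactly when
$$\sum_iq_i\,\frac{e^{r_i(x)}}{\mathbb E_\pi[e^{r_i}]}\le1\qquad\text{for each }x\in A.$$
This is a separate condition on each $x$, so (C) and (E) hold. Survivors satisfy it with equality, and uniqueness makes their vectors $(e^{r_i(x)})_i$ affinely independent. Hence $d\le n$.

**Maximal lotteries are fast.** These are the unregularized targets of Nash learning from human feedback (Munos et al. 2024). With $\bar\rho$ the average of the $\rho_i$, they are defined by $\sum_y\pi(y)\bar\rho(y,x)\ge\frac12$ for each $x\in A$. The same reasoning gives the four axioms on any finite domain where they are unique.

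**Max-min fairness is slow.** Let $F(A)$ maximize $\min_i\mathbb E_p[r_i]$, the unregularized objective of Chakraborty et al. (2024). Take one known profile in which outputs $a,x,y$ have reward vectors $(2,2),(5,0),(0,5)$. Then
$$F(\{a,x\})=F(\{a,y\})=\delta_a,\qquad F(\{a,x,y\})=\tfrac12\delta_x+\tfrac12\delta_y.$$
Axioms (L), (C) and (M) hold, but (E) fails.

For any implementing $K$-pool mechanism, Lemma 3 below gives $H_x(\delta_a),H_y(\delta_a)\le1$. Put $z_t=1-p_t(a)$. Since $K-1$ draws all equal $a$ with probability at least $1-Kz_t$, we have $H_x(p_t),H_y(p_t)\le1+K^2z_t$. It follows that $1/z_{t+1}\ge1/z_t-K^2$. Reaching $z_t\ge\frac12$ therefore takes at least $(1/z_0-2)/K^2$ generations, in contrast to the logarithmic delay in (3).

**Borda is unreachable.** Fitting one reward model to uniformly sampled comparisons ranks outputs by $\sum_{y\in A}\bar\rho(x,y)$ (Siththaranjan et al. 2024). Let three curators rank $a\succ b\succ c$ and two rank $b\succ c\succ a$, with large reward gaps. The winner is $b$ on $\{a,b,c\}$ and $a$ on $\{a,b\}$. This violates (C), so no loop implements the rule.

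## 7 Conclusion

Subject to locality and the margin condition, contraction decides whether recursive training can reach a rule, and expansion decides whether it can do so quickly.

**Implications for AI alignment.** A designer can test a proposed objective against four axioms without analyzing any dynamics. If it passes, Theorem 3 supplies a mechanism. If it fails, Theorems 1 and 2 show that changing the loop cannot help.

**Limitations and Future Work.** The results assume finitely many outputs and fixed preferences. They do not characterize procedures with memory or a permanent reference model. Exact noise removal uses almost surely finitely many comparisons, but we do not bound their expected number. The pools in Theorem 1 may be very large. For uniform targets, the smallest pool that guarantees exponential implementation lies between $d+1$ and $O(d^2\log d)$, and its order remains open.

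## Appendix A: Proofs

### A.1 Exact Selection from Noisy Comparisons

Fix a pool with set of members $S$, and let $s_j$ be the probability that a mechanism keeps position $j$. Summing over finite transcripts expresses $s_j$ as a countable sum of nonnegative polynomials in $\rho_S$. Hence $s_j$ is lower semicontinuous. Since $\sum_js_j=1$ on $\mathcal D_S$, each $s_j$ is continuous there. Thus
$$H_x(p)=\sum_{j=1}^K\mathbb E\,s_j(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_K)$$
satisfies Definition 1 and is at most $K$. The following converse follows Keane and O'Brien.

**Lemma 1.** *Let $s=(s_1,\dots,s_K)$ be a continuous probability vector on $\mathcal D_S$, with all $s_j\ge2\beta$ for some $\beta>0$. Some almost surely halting procedure compares only members of $S$ and returns $j$ with probability exactly $s_j(\rho_S)$.*

*Proof.* At stage $k\ge1$, make enough comparisons to estimate $\rho_S$ to within $2^{-k}$ in every coordinate, except with probability $\beta2^{-k-1}$. Consider the points of $\mathcal D_S$ within this distance of the estimate. If this set is nonempty and each $s_j$ varies by at most $\beta/2$ on it, stop and sample from $s$ evaluated at one of its points.

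By continuity and the Borel–Cantelli lemma, this procedure halts almost surely. Its output law $\tilde s$ is continuous by the argument above, and $|\tilde s_j-s_j|\le\beta$. Hence $s'=2s-\tilde s$ is a continuous probability vector with entries at least $\beta$, and $s=\frac12\tilde s+\frac12s'$.

Repeating the construction with $s'$ gives $s=\sum_{\ell\ge1}2^{-\ell}\tilde s^{(\ell)}$, where each $\tilde s^{(\ell)}$ is the law of an almost surely halting procedure. Run the $\ell$th procedure with probability $2^{-\ell}$. ∎

### A.2 Necessity in Theorems 1 and 2

In this subsection a loop implements $F$. Fix $\rho$ and $A$, and write $\pi=F(A)$ and $B=\sigma(A)$. Let $\Omega=\{p\in\Delta(A):B\subseteq\operatorname{supp}p\}$.

**Lemma 2.**

1. *$F$ satisfies (C).*
2. *$T^t(p)\to\pi$ uniformly on compact subsets of $\Omega$.*
3. *For each $\varepsilon>0$, every sufficiently small $\zeta>0$ has the following property. Let $\rho'\in\mathcal D$ be within $\zeta$ of $\rho$. Let $p_0,\dots,p_N$ be an orbit of $T^{\rho'}$ with $\|p_0-\pi\|\le\zeta$ and $p_t(A)\ge1-\zeta$ for all $t\le N$. Then $\|p_t-\pi\|\le\varepsilon$ for all $t\le N$.*

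*Proof.* (1) If $B\subseteq S\subseteq A$, then $\Delta^\circ(S)$ contains points arbitrarily near $\pi$. Their orbits converge to $F(S)$ and, by stability, remain arbitrarily near $\pi$. So $F(S)=\pi$.

(2) By part 1, every orbit from $\Omega$ converges to $\pi$. For any $\delta>0$, the open sets $\{p:\|T^t(p)-\pi\|<\delta\}$, $t\ge0$, therefore cover $\Omega$. Take a finite subcover of the compact set and apply stability.

(3) Choose $\delta<\varepsilon$ such that the closed $\delta$-ball about $\pi$ in $\Delta(A)$ lies in $\Omega$ and its orbits remain within $\varepsilon/2$ of $\pi$. By part 2, some $T^k$ with $k\ge1$ maps this ball into the $\delta/2$-ball. By continuity, for small $\zeta\le\delta/8$,
$$\|(T^{\rho'})^j(p)-(T^\rho)^j(q)\|\le\delta/4\qquad\text{whenever }\|p-q\|\le2\zeta\text{ and }0\le j\le k.$$
Suppose $\|p_t-\pi\|\le3\delta/4$, as holds at $t=0$. Then $q=p_t(\cdot\mid A)$ is within $2\zeta$ of $p_t$ and lies in the $\delta$-ball. The next $k$ iterates therefore remain within $\varepsilon$ of $\pi$, and $\|p_{t+k}-\pi\|\le3\delta/4$. Induction finishes the proof. ∎

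**Lemma 3.**

1. *For $x\in A\setminus B$ we have $H_x(\pi)\le1$. The inequality is strict if the implementation is exponential.*
2. *If $S\supseteq B$ and $H^\rho_x(\pi)<1$ for all $x\in S\setminus B$, then $\sigma^{\rho'}(S)\subseteq B$ for all $\rho'$ in a neighborhood of $\rho$.*

*Proof.* (1) We may assume $H_x(\pi)>0$. An orbit from $\Delta^\circ(A)$ that starts near $\pi$ remains where $H_x>0$. Thus $p_{t+1}(x)/p_t(x)\to H_x(\pi)$, and so $p_t(x)^{1/t}\to H_x(\pi)$. This limit is at most one, and it is less than one if $p_t(x)$ decays exponentially.

(2) Choose $\lambda<1$ and $\varepsilon>0$ such that $H^{\rho'}_x(p)\le\lambda$ for $x\in S\setminus B$ whenever $p$ and $\rho'$ are within $\varepsilon$ of $\pi$ and $\rho$. Take $\zeta\le\varepsilon$ from Lemma 2(3) for the menu $B$, noting that $F(B)=\pi$. For $\rho'$ within $\zeta$ of $\rho$, start an orbit in $\Delta^\circ(S)$ within $\zeta$ of $\pi$. By induction, it remains within $\varepsilon$ of $\pi$, and its mass outside $B$ is at most $\lambda^t\zeta$. Its limit $F^{\rho'}(S)$ is therefore supported in $B$. ∎

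Now let $\mathcal D$ be compact.

*Axioms (C) and (L).* Lemma 2(1) gives (C). Orbits in $\Delta(A)$ depend only on $\rho_A$, and hence so does $F^\rho(A)$. Lemma 2(3), applied to orbits from $\Delta^\circ(A)$, shows that $F^\rho(A)$ is continuous on $\mathcal D$. By compactness, $\mathcal D\to\mathcal D_A$ is a quotient map, which gives (L).

*Axiom (E).* Suppose the implementation is exponential and $F(A')=F(A)=\pi$. Lemma 3(1) gives $H_x(\pi)<1$ on $(A\cup A')\setminus B$. Lemma 3(2) then gives $\sigma(A\cup A')\subseteq B$. By (C), $F(A\cup A')=F(B)=\pi$.

*Axiom (M).* For an exponential implementation, Lemma 3 gives $\sigma^{\rho'}(A)\subseteq B$ near $\rho$. By continuity, the probabilities of the members of $B$ are bounded below near $\rho$. Compactness of $\mathcal D$ and finiteness of the set of menus give $\theta>0$. ∎

### A.3 Sufficiency in Theorem 1

Assume (L) and (C). Call $p$ *settled* if $p=F(\operatorname{supp}p)$, and call a menu $B$ a *base* if $\sigma(B)=B$. By (C), every $F(A)$ is settled and equals $F(B)$ for the base $B=\sigma(A)$. Call a function of $(\rho,p)$ *local* if on each $\Delta(A)$ it is a continuous function of $(\rho_A,p)$. Define
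$$\omega(u)=\sup\big\{\|F^\rho(S)-F^\rho(A)\|:\ \rho\in\mathcal D,\ \emptyset\ne S\subseteq A,\ F^\rho(A)(A\setminus S)\le u\big\}.$$
Then $\omega(u)\to0$ as $u\to0$. Otherwise a convergent sequence of profiles would give a violation of (C) in the limit.

The plan is to estimate the menu by a random subset, at a resolution that becomes finer as $p$ approaches a settled point.

**Step 1: the resolution.** We construct a local function $\kappa\ge0$ that vanishes only at settled points and satisfies
$$\omega(8\kappa)+4m\kappa\le\|p-F(A)\|_2^2\qquad\text{for every menu }A.\tag{4}$$
Set
$$D^\rho(p)=\min_{\rho'\in\mathcal D,\ A}\Big[\|p-F^{\rho'}(A)\|_2^2+\sum_{i,x,y}p(x)p(y)\,|\rho_i(x,y)-\rho_i'(x,y)|\Big].$$
This function is local and is at most the right side of (4). If it vanishes, then $p$ is settled for a profile that agrees with $\rho$ on $\operatorname{supp}p$. By (L), $p$ is then settled for $\rho$.

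Take a continuous nondecreasing $\bar\omega\ge\omega$ with $\bar\omega(0)=0$, and define $\kappa$ by $\bar\omega(8\kappa)+4m\kappa=D^\rho(p)$. This gives (4), which also implies $m\kappa\le\frac12$.

**Step 2: the loop.** Where $\kappa=0$, put $H_x=1$. Elsewhere, let $R$ contain each $x$ independently with probability $p(x)/(p(x)+\kappa^3)$. Put $\bar F=\mathbb E\,F(R)$, with $F(\emptyset)=0$. For a constant $0<c\le\frac18$, define
$$g_x=\bar F(x)-p(x)+\frac{\kappa}{p(x)+\kappa^2},\qquad \tau=c\,\kappa^3\prod_{y\in\mathcal X}(p(y)+\kappa^2)(p(y)+\kappa^3),$$
$$H_x=1+\tau\big(g_x-\langle p,g\rangle\big).$$
The AM–GM inequality bounds the product by one, so $\tau\le\kappa^3/8$. Also $|g_x-\langle p,g\rangle|\le2+1/\kappa\le2/\kappa$. Hence $|H_x-1|\le\kappa^2/4$, so $H_x$ is positive and is continuous where $\kappa=0$. Since $R\subseteq\operatorname{supp}p$, it is local. Finally $\sum_xp(x)H_x=1$, so this is a loop.

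**Step 3: convergence.** Let $p\in\Delta(A)$, $\pi=F(A)$ and $\kappa>0$. We claim that
$$\langle\pi-p,g\rangle\ge\kappa.\tag{5}$$
Let $J=\{x:p(x)\ge\kappa^2\}$, which is nonempty. Then
$$\langle\pi-p,g\rangle\ge\langle\pi-p,\bar F-p\rangle+\frac{\pi(A\setminus J)}{2\kappa}-m\kappa.$$
If $\pi(A\setminus J)\ge8\kappa$, the right side is at least $-2+4-\frac12\ge\kappa$.

Otherwise, use the fact that $J\subseteq R\subseteq A$ except with probability at most $m\kappa$. It gives $\|\bar F-\pi\|\le\omega(8\kappa)+2m\kappa$. The right side is then at least $\|\pi-p\|_2^2-\omega(8\kappa)-3m\kappa$, and (4) proves (5).

Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, we obtain, whenever $\mathrm{KL}(\pi\|p)<\infty$,
$$\mathrm{KL}(\pi\|p)-\mathrm{KL}(\pi\|T(p))=\sum_x\pi(x)\log H_x\ge\tau\kappa-\frac{4\tau^2}{\kappa^2}\ge\frac{\tau\kappa}2.$$
Stability follows from this monotonicity and Pinsker's inequality. Along an orbit from $\Delta^\circ(A)$ we have $\tau\kappa\to0$, so every limit point $q$ is settled. Since $\mathrm{KL}(\pi\|q)<\infty$, we have $\sigma(A)\subseteq\operatorname{supp}q\subseteq A$. By (C), $q=\pi$. The loop implements $F$.

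**Step 4: finite pools.** Assume (M), so that $\omega(u)=0$ for $u<\theta$. We replace $\kappa$ by a polynomial. Write $p^S=\prod_{x\in S}p(x)$, and for each menu $S$ define
$$\psi_S(p)=p^S\sum_{x\in S}\big(p(x)-F(S)(x)\big)^2-\sum_{B\supsetneq S}c_{S,B}\,p^B.$$
Set $c_{S,B}=0$ unless $B$ is a base. For bases, choose $c_{S,B}$ in order of increasing $|B|$ so that $\psi_S(F(B))=0$. This is possible because at $F(B)$ we have $p^B\ge\theta^{|B|}$, while $p^{B'}=0$ unless $B'\subseteq B$. By (L) and (M), being a base is locally constant in $\rho_B$. So $c_{S,B}$ is continuous in $\rho_B$, and $\psi_S$ is local.

Each $\psi_S$ vanishes at every settled point. On $\Delta^\circ(S)$ it can vanish only at $F(S)$. The $\psi_S$ are Lipschitz in $p$, uniformly over the compact domain. For a small constant $c'>0$, the polynomial $\kappa=c'\sum_S\psi_S^2$ therefore has $8\kappa<\theta$ and all the properties required in Step 1. Steps 2 and 3 apply to it.

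The factor $\tau$ clears all denominators, so $P_x=\tau g_x$ is now a local polynomial in $p$. Homogenize these polynomials to a common degree $k$, independent of $\rho$, using $\sum_yp(y)=1$. Then $P_x(p)=\mathbb E\,w_x(z)$, where $z=(z_1,\dots,z_k)$ consists of independent draws from $p$ and $w_x$ is symmetric. The coefficient $w_x(z)$ is a linear function of the restriction of $P_x$ to $\Delta(\{x,z_1,\dots,z_k\})$. It is therefore a continuous function of the preferences on that set. Take $c$ small enough that $|w_x|\le\frac14$ throughout.

Draw a pool $(x,y,z_1,\dots,z_k)$. With probability $\frac12$, keep a uniformly random position. Otherwise keep $x$ with probability $\frac12+w_x(z)-w_y(z)$, and keep $y$ with the remaining probability. The kept output has law $p(x)(1+P_x-\langle p,P\rangle)=p(x)H_x$. Every position has probability at least $1/(2k+4)$, so Lemma 1 realizes this selection from comparisons. ∎

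### A.4 Proof of Theorem 3 and Completion of Theorem 2

The next lemma is the analogue of the basic observation behind Clarkson's algorithm.

**Lemma 4.** *Assume (C) and (E). If a menu $S\subseteq A$ does not contain $B=\sigma(A)$, then some $b\in B\setminus S$ lies in $\sigma(S\cup\{b\})$.*

*Proof.* Otherwise (C) gives $F(S\cup\{b\})=F(S)$ for all $b\in B$. Repeated use of (E) gives $F(S\cup B)=F(S)$. But $F(S\cup B)=F(A)$ by (C). Hence $B\subseteq S$, a contradiction. ∎

Put $\beta=de^{-(K-1)\gamma}\le d\gamma^3$. Since $d\le1/(24\gamma)$, $K\le4\gamma^{-2}$ and $\eta\theta=6\gamma$, we have
$$\beta\le\theta/2,\qquad K\beta\le1/4,\qquad\eta K\theta\ge12.\tag{6}$$

**Step 1: the mechanism is well defined.** In (1), $\Pr(R\ne S)\le de^{-K\theta}\le\beta$. By induction, $G(S)$ is a distribution on $\sigma(S)$ whose masses are at least $\theta-\beta\ge\theta/2$. By (L) and (M), $\sigma(S)$ is locally constant in $\rho_S$. The same induction then shows that $G(S)$ is continuous in $\rho_S$.

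Divide the probability of an output equally among its copies in the pool. Every position is kept with probability at least $(1-\eta)/K$, so Lemma 1 applies.

Let $\Gamma(p)=\mathbb E\,G(R)$, where $R$ is the set of outputs in $K$ draws from $p$. Then $T(p)=(1-\eta)p+\eta\Gamma(p)$. Fix $A$, and write $B=\sigma(A)$ and $\pi=F(A)=F(B)$. By (1) and (C),
$$\Gamma(\pi)=\pi,\qquad G(R)=G(B)\ \text{ whenever }B\subseteq R\subseteq A.\tag{7}$$

**Step 2: the survivors become common.** For $p\in\Delta(A)$, let $R'$ be the set of outputs in $K-1$ draws from $p$, and put $\phi(p)=\Pr(B\not\subseteq R')$. Counting only pools in which $b$ occurs exactly once gives
$$\Gamma(p)(b)\ge Kp(b)\,\frac\theta2\,\Pr\big(b\notin R',\ b\in\sigma(R'\cup\{b\})\big).$$
For $p$ positive on $B$, Lemma 4 therefore yields $\sum_{b\in B}\Gamma(p)(b)/p(b)\ge K\theta\phi(p)/2$. Also $[(1-\xi)(1-\eta)]^d\ge\frac12$. Whenever $\phi(p_t)>\frac12$, (2) and (6) give
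$$\prod_{b\in B}\frac{p_{t+1}(b)}{p_t(b)}\ge\frac12\prod_{b\in B}\Big(1+\eta\frac{\Gamma(p_t)(b)}{p_t(b)}\Big)\ge\frac12\Big(1+\frac{\eta K\theta}4\Big)\ge2.$$
The product $\prod_{b\in B}p_t(b)$ never exceeds one. So the first time $t_1$ with $\phi(p_{t_1})\le\frac12$ satisfies $t_1\le t_0-1$.

**Step 3: they remain common.** Let $W=\{p\in\Delta(A):p(b)\ge\gamma\text{ for all }b\in B\}$. If $\phi(p_t)\le\frac12$, then (7) gives $\Gamma(p_t)(b)\ge\theta/4$ for each $b\in B$. Hence $p_{t+1}(b)\ge\frac34\cdot\eta\theta/4\ge\gamma$. On $W$ we have $\phi\le\beta\le\frac12$. Thus $p_t\in W$ for all $t>t_1$.

**Step 4: contraction.** Let $p\in W$. Let $R_j$ be the set of outputs in $j-1$ draws from $p$ and $K-j$ draws from $\pi$. Replacing the draws one at a time gives
$$\Gamma(p)-\Gamma(\pi)=\sum_{j=1}^K\sum_{x\in A}\big(p(x)-\pi(x)\big)\,\mathbb E\big[G(R_j\cup\{x\})-G(B)\big].$$
By (7), each expectation has norm at most $2\Pr(B\not\subseteq R_j)\le2\beta$. So $\|\Gamma(p)-\pi\|\le\frac12\|p-\pi\|$, and
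$$\|T(p)-\pi\|\le(1-\eta/2)\,\|p-\pi\|.$$
Since $W$ is a neighborhood of $\pi$ in $\Delta(A)$, this proves stability. By (2),
$$\|p_{t+1}-\pi\|=2\sum_{b\in B}\big(\pi(b)-p_{t+1}(b)\big)_+\le\|T(p_t)-\pi\|+2\xi.$$
Iterating from time $t_1+1$ proves (3). At earlier times (3) is trivial.

**Step 5: finite samples.** Let $\mu=\min_{b\in B}p_0(b)$, and suppose (2) has held before time $t$. If $t\le t_1$, then $t\le d\log_2(1/\mu)$ and $p_t(b)\ge2^{-t/d}\mu\ge\mu^2$. If $t>t_1$, then $p_t(b)\ge\gamma$. In both cases $T(p_t)(b)\ge3\nu/4$. By the multiplicative Chernoff bound, (2) fails for a given $b$ at this step with conditional probability at most $e^{-3\xi^2\nu N/8}$. A union bound finishes the proof. ∎

In Theorem 2, Appendix A.2 proves that 1 implies 2, and Theorem 3 proves that 2 implies 3. Appendix A.1 shows that 3 implies 1. ∎

### A.5 Proof of Theorem 4

**Part 1.** We use the parity argument of Minsky and Papert (1969). Let $\mathcal X=\{0,\dots,d\}$, and index profiles by $v\in\{\pm1\}^{d+1}$. Curator $j\in\{0,\dots,d\}$ gives reward $v_j$ to output $j$ and reward zero to all others. Write $\chi(v)=\prod_jv_j$.

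Let $F(S)$ be uniform on $S$ for $S\ne\mathcal X$. Let $F(\mathcal X)$ be uniform on $\mathcal X\setminus\{0\}$ if $\chi(v)=-1$, and on $\mathcal X\setminus\{1\}$ otherwise. Two distinct menus have the same outcome only if they are $\mathcal X$ and $\sigma(\mathcal X)$, and the four axioms follow.

Let $u$ be uniform on $\{1,\dots,d\}$, and consider an exponential implementation. If $\chi(v)=-1$, Lemma 3(1) gives $H^v_0(u)<1$. If $\chi(v)=1$, then $H^v_0(u)\ge1$, since otherwise Lemma 3(2) would exclude $0$ from $\sigma(\mathcal X)$. Therefore
$$\sum_v\chi(v)\big(H^v_0(u)-1\big)>0.$$
If $K\le d$, every pool omits some output $j$, and its selection probabilities do not depend on $v_j$. The sum is then zero, a contradiction.

**Part 2.** Write $[j]=\{1,\dots,j\}$. Take $\mathcal X=[d]$ and a single profile. Let $F(S)$ be uniform on the longest run of consecutive integers in $S$ that begins at $\min S$. The run is determined by its members, the absence of smaller integers and the absence of its successor. Hence (C) and (E) hold.

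Let $\pi_j$ be uniform on $[j]$. Start from $p_0(k)=\mu$ for $k\ge2$, and put $\ell=\log_K(1/\mu)$. Let $N$ be the first time from which the orbit remains within $1/d$ of $\pi_d$. We may assume $N\le d\ell$.

For $k\ge j+2$ we have $F([j]\cup\{k\})=\pi_j$, so $H_k(\pi_j)\le1$ by Lemma 3. Fix a small $\alpha>0$. Choose $\varepsilon<1/d$ such that $H_k\le K^\alpha$ within $\varepsilon$ of $\pi_j$ for all such $j,k$. Take $\zeta\le\varepsilon$ from Lemma 2(3), valid for all menus $[j]$. Below, constants in $O(\alpha)$ depend only on $d$, and $\mu$ is sufficiently small.

We construct times $t_j\ge(j-1-O(\alpha))\ell$ such that
$$\|p_{t_j}-\pi_j\|\le\zeta,\qquad p_{t_j}(k)\le\mu^{1-O(\alpha)}\ \text{ for }k>j.$$
Take $t_1=0$. Given $t_j$ with $j<d$, let $t'$ be the first later time at which the mass outside $[j]$ exceeds $\zeta/K$. It exists because $p_t\to\pi_d$. Since $H\le K$, that mass is at most $\zeta$ at time $t'$, and $t'-t_j\ge(1-O(\alpha))\ell$.

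By Lemma 2(3), the orbit remains within $\varepsilon$ of $\pi_j$ on $[t_j,t']$. As $\|\pi_j-\pi_d\|\ge2/d$, we get $t'<N\le d\ell$. Each output $k\ge j+2$ has therefore grown by a factor of at most $K^{\alpha d\ell}=\mu^{-\alpha d}$ during this interval.

Thus $p_{t'}$ is within $o(1)$ of a fixed compact subset of $\Delta^\circ([j+1])$. By Lemma 2(2) and continuity, a number of further steps independent of $\mu$ brings the orbit within $\zeta$ of $\pi_{j+1}$. These steps multiply masses by a bounded factor, so they yield a valid $t_{j+1}$.

For $j=d-1$ we obtain $N>t'\ge(d-1-O(\alpha))\ell$. Letting $\alpha\to0$ proves the claim. ∎

### A.6 Proofs of Theorem 5 and Corollary 6

**Pools of three.** With probability $\frac12$, keep a uniformly random sample. Otherwise choose a curator by a fair coin and keep that curator's highest-reward sample, splitting equally among copies. These probabilities are locally constant on the tie-free domain and are at least $\frac16$. Lemma 1 realizes them from BT comparisons.

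Suppose $a\ne b$, and put $u=p(a)$. The Owner keeps $a$ whenever it appears, and the Public keeps it when it fills the pool. Hence
$$T(p)(a)\ge\frac u2+\frac{1-(1-u)^3+u^3}4=u+\frac{u(1-u)(1-2u)}4=:f(u).$$
The same bound holds for $b$. The map $f$ is increasing, and its iterates converge monotonically to $\frac12$ from every point of $(0,1)$. The convergence is exponential because $f'(\frac12)=\frac78$. Since
$$\|p_t-F^{\rm fair}(A)\|=2\big(\tfrac12-p_t(a)\big)_++2\big(\tfrac12-p_t(b)\big)_+,$$
both stability and exponential convergence follow. If $a=b$, then $z_t=1-p_t(a)$ satisfies $z_{t+1}=(z_t+z_t^3)/2$, with the same conclusion.

**Pools of two.** We use the standard entropy argument for zero-sum dynamics (Akin and Losert 1984). A 2-pool mechanism has $H_x(p)=1+(Qp)_x$, where $Q_{xy}=s_1(x,y)+s_2(y,x)-1$ is antisymmetric. Let $\pi=F(A)$ and $B=\sigma(A)$. Since $\pi$ is a fixed point, $Q\pi$ vanishes on $B$. For $p\in\Delta(B)$,
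$$\sum_{x\in B}\pi(x)\log H_x(p)\le\pi^\top Qp=-p^\top Q\pi=0.$$
So $\prod_{x\in B}p_t(x)^{\pi(x)}$ never increases. It is uniquely maximized at $\pi$, yet by Lemma 2(1) every orbit from $\Delta^\circ(B)$ converges to $\pi$. This forces $|B|=1$. ∎

**Corollary 6.** Write $x\succ y$ if $x$ is selected from $\{x,y\}$. By (C), the winner of any menu beats each other member of that menu. Thus $\succ$ has no three-cycle, so it is a linear order, and $F$ selects its maximum.

Fix $x$ and $y$. Every ranking can be realized in $\mathcal D$ with these two outputs receiving the rewards $m$ and $2m$, in the appropriate order. By (L) and dependence on rankings alone, their comparison under $\succ$ depends only on how each curator orders them.

Arrow's theorem (Arrow 1963) states that a map from all profiles of linear orders on at least three alternatives to linear orders is a dictatorship if it respects unanimity and has this independence property. The corollary follows. ∎

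## References

- Akin, E.; Losert, V. 1984. Evolutionary dynamics of zero-sum games. *Journal of Mathematical Biology* 20.
- Arrow, K. 1963. *Social Choice and Individual Values*, 2nd ed. Wiley.
- Brandl, F.; Brandt, F. 2024. A natural adaptive process for collective decision-making. *Theoretical Economics* 19.
- Brandt, F.; Harrenstein, P. 2011. Set-rationalizable choice and self-stability. *Journal of Economic Theory* 146.
- Brise, Y.; Gärtner, B. 2011. Clarkson's algorithm for violator spaces. *Computational Geometry* 44.
- Chakraborty, S.; et al. 2024. MaxMin-RLHF: Alignment with diverse human preferences. *ICML*.
- Clarkson, K. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.
- Cover, T. 1984. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory* 30.
- Falahati, A.; Mohammadi Amiri, M.; Larson, K.; Golab, L. 2025. The alignment game: A theory of long-horizon alignment through recursive curation. arXiv:2511.12804.
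- Falahati, A.; Mohammadi Amiri, M.; Larson, K.; Golab, L. 2026. Curated synthetic data doesn't have to collapse. arXiv:2605.07724.
- Ferbach, D.; Bertrand, Q.; Bose, A. J.; Gidel, G. 2024. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*.
- Gärtner, B.; Matoušek, J.; Rüst, L.; Škovroň, P. 2008. Violator spaces: Structure and algorithms. *Discrete Applied Mathematics* 156.
- Grilli, J.; Barabás, G.; Michalska-Smith, M.; Allesina, S. 2017. Higher-order interactions stabilize dynamics in competitive network models. *Nature* 548.
- Hofbauer, J.; Sigmund, K. 1998. *Evolutionary Games and Population Dynamics*. Cambridge University Press.
- Keane, M.; O'Brien, G. 1994. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4.
- Laslier, B.; Laslier, J.-F. 2017. Reinforcement learning from comparisons: Three alternatives are enough, two are not. *Annals of Applied Probability* 27.
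- Maskin, E. 1999. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66.
- Minsky, M.; Papert, S. 1969. *Perceptrons*. MIT Press.
- Munos, R.; et al. 2024. Nash learning from human feedback. *ICML*.
- Paes Leme, R.; Schneider, J. 2023. Multiparameter Bernoulli factories. *Annals of Applied Probability* 33.
- Sarker, A.; Zilberstein, S.; Choudhury, M.; Nakamura, M.; Mahmud, S. 2026. The impossibility of universal alignment: What must be sacrificed? arXiv:2612.04420.
- Siththaranjan, A.; Laidlaw, C.; Hadfield-Menell, D. 2024. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*.
- Wei, X.; Xie, T.; Zhu, D.; Zhang, X. 2026. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415.
- Zhao, H.; Fu, J.; Pham, T. 2025. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002.
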